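\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\age}{\mathrm{age}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\Noise}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniform-in-Time Fast Generalization Bounds\\ for Stochastic Gradient Descent\\ without Injected Noise or Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastic gradient descent (SGD), generalization bounds of order $1/n$ that survive arbitrarily long training are known under strong convexity, or when noise is injected into the iterates. Both cases rest on geometric ergodicity, and it has been unclear whether anything comparable holds without it. We show that it does. For projected SGD with step-size $\eta$ and batch-size $b$ on a ball of radius $D$, the expected generalization gap, averaged over any one epoch, is $\tilde O(bD^2/(\eta n))$. This holds for every convex loss whose Hessian varies by a bounded factor over the ball, including all convex quadratics and overparameterized least-squares and logistic regression. The bound does not involve the number of epochs, the smallest curvature, or the covariance of the gradient noise. For linear models it is dimension-free, and it extends to wide two-layer networks. Full-batch gradient descent can have a gap of order $n^{-1/2}$ on the same class, so the fast rate is produced by minibatch noise itself. Without projection, we prove the same inequality with $D^2$ replaced by the squared fluctuation of the iterates. We also give matching lower bounds, and a planar example showing that smoothness and convexity alone do not suffice.
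\end{abstract}

\noindent\textbf{Keywords:} Stochastic gradient descent, generalization, time-uniform bounds, minibatch noise.

\section{Introduction}

A basic question about stochastic gradient descent (SGD) is whether it can make arbitrarily many passes over a data set without overfitting. Let $X_n=(x_1,\dots,x_n)$ be i.i.d.\ with law $\mathcal D$, and let $f(\theta,x)$ be a loss. The population and empirical risks are $F(\theta)=\E_{x\sim\mathcal D}f(\theta,x)$ and $\hat F(\theta)=\frac1n\sum_i f(\theta,x_i)$. Starting from a deterministic $\theta_0\in\Theta$, SGD follows the recursion
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\Pi\big(\theta_k-\eta g_k(\theta_k)\big),\qquad g_k(\theta)=\frac1b\sum_{i\in\Omega_k}\nabla f(\theta,x_i).
\end{equation}
The minibatches $\Omega_k$ are uniformly random subsets of $\{1,\dots,n\}$ of size $b$, independent of each other and of the data. The domain $\Theta$ is either $\R^d$ or a closed Euclidean ball centered at $0$, and $\Pi$ is the projection onto it. We study the expected generalization gap
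\[
\gen_k:=\E\big[F(\theta_k)-\hat F(\theta_k)\big].
\]

The standard tool for bounding $\gen_k$ is algorithmic stability \citep{BE}. \citet{HRS} obtained a bound of order $1/(\mu n)$ for $\mu$-strongly convex losses, and one of order $\eta k/n$ for smooth convex losses. The growth in $k$ is unavoidable for uniform stability \citep{Zhang22}, and it remains in refined on-average analyses \citep{LY,LWY}. When Gaussian noise is added to the iterates, time-uniform bounds are available well beyond strong convexity \citep{FR,AT,FF,Harel}.

\citet{Zhu} unified the strongly convex and noisy cases through the perturbation theory of Markov chains \citep{RS}. In their approach, geometric ergodicity yields time-uniform Wasserstein stability of order $1/n$. They raised the question of when time-uniform bounds can be expected, and suggested that convex losses may need injected noise to fit this scheme. For a special class of convex losses they stated a slower rate at stationarity (see Remark~\ref{rem:empty}). They left open whether that rate can be improved, and whether one can bound the gap of the training loss itself instead of a Lipschitz surrogate.

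Recent analyses of SGD without injected noise still rely on contractive updates \citep{Vary} or on non-degenerate gradient noise \citep{ZMM}. Other tools do not settle the question either. Rademacher bounds for linear models are time-uniform and dimension-free, but have order $n^{-1/2}$ \citep{BM}. They improve to $1/n$ when the training loss is nearly zero \citep{SST}. The fast rates for exp-concave losses concern empirical minimizers and scale as $d/n$ \citep{KL}. Analyses of multi-pass least squares bound the excess risk at a tuned stopping time \citep{LR,PRB}.

A separate line of work holds that $\eta/b$ acts as a temperature, and that a higher temperature gives a smaller gap \citep{Keskar,Jas}. Its theoretical support comes largely from diffusion approximations near a non-degenerate minimum \citep{Mandt,He}. For non-smooth convex losses, \citet{AKL} separated one-pass SGD from full-batch gradient descent by a different mechanism, which does not extend to arbitrarily many passes.

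In this paper we prove that the temperature of minibatch noise gives time-uniform fast rates, with no ergodicity. Our contributions are the following.
\begin{itemize}
\item We bound the gap of unconstrained SGD by $\tilde O(b/(\eta n))$ times the squared fluctuation of its iterates (Theorem~\ref{thm:free}). On a ball of radius $D$ we obtain $\tilde O(bD^2/(\eta n))$ in every epoch (Theorem~\ref{thm:ball}). Both results concern the training loss itself. They require that the Hessians of each individual loss be comparable at different points. The Hessians and the gradient noise may be arbitrarily degenerate.
\item The bounds tolerate negative curvature of size $\varepsilon$, at an additive cost that does not grow with time. This gives the fast rate for two-layer networks whose width is independent of the training time (Corollary~\ref{cor:net}).
\item The rate is optimal up to logarithms. Full-batch gradient descent cannot achieve it, and time-uniform Wasserstein stability fails on the same class (Theorem~\ref{thm:lower}). Without comparable Hessians, the rate fails for a smooth convex loss on the plane (Theorem~\ref{thm:counter}).
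\end{itemize}
Our results have two limitations. First, they control the average of $|\gen_k|$ over an epoch. They therefore cover a random iterate of the last epoch and the limiting distribution, but not every prescribed iterate. Second, they concern the gap and not the excess risk, since a higher temperature can also raise the training loss. The proofs are given in the Appendix.

\section{Technical Background}

Throughout, $C$ denotes a universal constant whose value may change from line to line.

\subsection{Losses with comparable Hessians}

We assume that $f(\cdot,x)$ is twice continuously differentiable and that $\E|f(0,x)|+\E\|\nabla f(0,x)\|^4<\infty$. Our structural condition is the following.

\begin{assumption}\label{ass:H}
There exist $L>0$, $\kappa\ge1$, $r\ge 1$, $\varepsilon\ge0$ and positive semidefinite matrices $A(x)$, measurable in $x$, with $\tr A(x)\le rL$, such that for all $\theta\in\Theta$ and all $x$,
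\[
\kappa^{-1}A(x)\preceq\nabla^2f(\theta,x)+\varepsilon I\preceq A(x)+2\varepsilon I\preceq LI .
\]
\end{assumption}

For $\varepsilon=0$ this is a per-sample form of the Hessian stability used for Newton's method by \citet{KSJ}. The constant $\kappa$ is not a condition number, since $A(x)$ may be singular or zero. One can always take $r=d$, and $r$ enters only through
\[
\Lambda:=\log(enr).
\]
Every $L$-smooth convex quadratic satisfies the assumption with $\kappa=1$ and $\varepsilon=0$. For least squares with $x=(a,y)$ and $\|a\|\le1$, we have $A(x)=aa^\top$ and $\kappa=r=L=1$ in every dimension. For logistic regression on a ball of radius $D$, we may take $A(x)=aa^\top/4$, $L=1/4$, $r=1$ and $\kappa=e^D$.

We call a pair of integers $T\ge0$, $W\ge1$ a \emph{window} if $W\ge\min\{T,n/b\}$, and we write
\[
\Gap(T,W):=\frac1W\sum_{k=T}^{T+W-1}|\gen_k| .
\]
Any $\lceil n/b\rceil$ consecutive steps form a window, and so does any initial segment of the run.

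\begin{remark}\label{rem:empty}
The convex result of \citet[Section~4.2]{Zhu} assumes $\langle\nabla f(\theta,x)-\nabla f(\theta',x),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^p$ for all $\theta,\theta'$, with $p\in(1,2)$. As stated, no differentiable function satisfies this. Indeed, cutting a unit segment into $J$ equal pieces shows that the directional derivative increases along it by at least $\mu J^{2-p}$, for every $J$.
\end{remark}

\subsection{Concentration of the curvature}

We use the matrix Bernstein inequality with intrinsic dimension.

\begin{lemma}[{\citealp[Theorem~7.7.1]{Tropp}}]\label{lem:tropp}
Let $Y_i$ be finitely many independent centered symmetric matrices with $\lambda_{\max}(Y_i)\le R$. Let $U\succeq\sum_i\E Y_i^2$ and $v=\|U\|>0$. Then, for $t\ge\sqrt v+R/3$,
\[
\Prob\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big)\le \frac{4\tr U}{v}\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
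\]
\end{lemma}

With $\bar A:=\E A(x)$, it has the following consequence.

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass:H}, for each fixed $\mathcal I\subseteq\{1,\dots,n\}$, with probability at least $1-n^{-2}$,
\[
\pm\sum_{i\in\mathcal I}\big(A(x_i)-\bar A\big)\preceq\tfrac12|\mathcal I|\,\bar A+14\Lambda L\,I .
\]
\end{lemma}

\section{Generalization of SGD via Fluctuations of the Iterates}

\subsection{Warm up: quadratic case}

Let $\Theta=\R^d$ and $f(\theta,x)=\frac12\langle\theta,H\theta\rangle-\langle x,\theta\rangle$, where $0\prec H\preceq I/\eta$ and $x$ has covariance $\Sigma$. Solving the linear recursion gives, as $k\to\infty$,
\[
\gen_k\to\frac{\tr(H^{-1}\Sigma)}{n},\qquad
\E\big\|\theta_k-\E[\theta_k\mid X_n]\big\|^2\to\frac{\eta}{b}\cdot\frac{n-b}{n}\tr\big(H^{-1}(2I-\eta H)^{-1}\Sigma\big).
\]
The first limit is Takeuchi's correction \citep{Tak}, and the second is the usual stationary variance of SGD \citep{Mandt}. For $b\le n/2$, the gap is thus within a factor $4$ of $b/(\eta n)$ times the variance, whatever $H$ and $\Sigma$ are. The reason is that a direction in which SGD can overfit is also a direction in which the minibatch gradients are noisy.

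This computation uses linearity, additive noise and convergence to equilibrium. We now prove an inequality of the same form that needs none of them.

\subsection{Unconstrained case}\label{sec:free}

\begin{theorem}\label{thm:free}
Let $\Theta=\R^d$ and let Assumption~\ref{ass:H} hold. Suppose that $\eta\le1/L$, $n\ge4$ and $b\le n/2$. Then, for every window,
\[
\Gap(T,W)\le C\Lambda(\kappa+\Lambda^2)\Big(\frac{b}{\eta n}+\varepsilon\Big)\max_{k\le T+W}\big(\E\|\theta_k-\E\theta_k\|^4\big)^{1/2}.
\]
\end{theorem}

Here the fluctuation is taken over both the minibatches and the data. The latter cannot be omitted: in interpolating least squares all runs on one data set have the same limit, while the gap can be large.

The proof has three steps, which we state for both choices of $\Theta$. In the next three lemmas, Assumption~\ref{ass:H} holds, $\eta\le1/L$, $n\ge4$, and $(T,W)$ is a window. We set
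\[
N:=\min\Big\{\frac nb,\frac1{\eta\varepsilon}\Big\},\qquad\text{so that}\qquad \frac1{\eta N}=\max\Big\{\frac b{\eta n},\varepsilon\Big\},
\]
and we fix an integer time scale $1\le m\le N/2$. To this scale we attach the deterministic matrix $Q=\bar A+\frac{\Lambda}{\eta m}I$ and the quantities
\[
\|z\|_Q^2=\langle z,Qz\rangle,\qquad\|z\|_*^2=\langle z,Q^{-1}z\rangle,\qquad
\Noise(\theta)=\E_{x\sim\mathcal D}\|\nabla f(\theta,x)-\nabla F(\theta)\|_*^2 .
\]
The function $\Noise$ plays the role of $\tr(H^{-1}\Sigma)$.

Let $c_k\in\Theta$ be deterministic points with $(\E\|\theta_k-c_k\|^4)^{1/2}\le V$ for all $k\le T+W$. For $0\le s<T+W$, the \emph{restarted run} $(\theta^s_k)_{k\ge s}$ starts from $\theta^s_s=c_s$ and follows \eqref{eq:sgd} with the same minibatches. We follow it for $\tau=\tau_s:=\min\{m,T+W-s\}$ steps. The total length of its projection moves is
\[
P_s:=\sum_{k=s}^{s+\tau-1}\big\|\theta^s_k-\eta g_k(\theta^s_k)-\theta^s_{k+1}\big\|,
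\]
and we put $P^2:=\max_s\E P_s^2$. In the unconstrained case $P=0$.

The first step replaces ergodicity. Two runs need not approach each other, but they do so in the norm that is relevant at scale $m$.

\begin{lemma}\label{lem:forget}
For every $s$, we have $\displaystyle\sum_{k=s}^{s+\tau-1}\E\|\theta_k-\theta^s_k\|_Q^2\le C(\kappa+\Lambda)\frac V\eta$.
\end{lemma}

The second step is the central one. It shows that small fluctuations force the gradient noise to be small in the dual norm, so that no assumption on the noise is needed.

\begin{lemma}\label{lem:noise}
For every $s$, we have $\displaystyle\frac1m\sum_{k=s}^{s+\tau-1}\E\Noise(\theta^s_k)\le C\frac b\eta\big(\Lambda^2V+P^2\big)$.
\end{lemma}

The difficulty is that the drift $\nabla\hat F$ might cancel the accumulated noise. We exclude this by a dyadic martingale decomposition of the kind used by \citet{MW} and \citet{PU}. Convexity makes every dyadic level contribute the same amount, so only a logarithm is lost.

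The third step sorts the data by the time of their last use. The importance of that time is familiar from privacy amplification by iteration \citep{FMTT,AT}. Let $h_i=F-f(\cdot,x_i)$, so that $n\,\gen_k=\E\sum_ih_i(\theta_k)$. Let $\age_k(i)=\min\{1\le j\le k:i\in\Omega_{k-j}\}$, with $\min\emptyset=\infty$.

\begin{lemma}\label{lem:shell}
Let $p\ge m$. Let $\mathcal I_k\subseteq\{i:\age_k(i)\ge m\}$ be sets determined by the minibatches, with $|\mathcal I_k|\le p$. Then
\[
\frac1W\sum_{k=T}^{T+W-1}\Big|\E\sum_{i\in\mathcal I_k}h_i(\theta_k)\Big|\le\frac C\eta\Big(b\Lambda^2V+bP^2+(\kappa+\Lambda)\frac pmV\Big).
\]
\end{lemma}

At most $mb$ points have age in $[m,2m)$. Hence each dyadic range of ages contributes $\tilde O(bV/\eta)$ to $n\,\gen_k$, and summing over the ranges gives Theorem~\ref{thm:free}.

\subsection{Projected case}

On a ball the fluctuation is bounded at all times, which leads to our main result.

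\begin{theorem}\label{thm:ball}
Let $\Theta$ be the ball of radius $D$ and let Assumption~\ref{ass:H} hold. Suppose that $\|\nabla f(\theta,x)\|\le G$ for all $\theta\in\Theta$ and all $x$, and that $\eta\le\min\{1/L,D/G\}$. Then, for every $1\le b\le n$ and every window,
\[
\Gap(T,W)\le C\Lambda(\kappa+\Lambda^2)\Big(\frac{b}{\eta n}+\varepsilon\Big)D^2 .
\]
\end{theorem}

This does not follow directly from Theorem~\ref{thm:free}, because the projection can absorb noise. We use the curvature of the sphere. If the projection absorbs much noise within some time scale, then it also merges all runs within that scale, and older data points contribute almost nothing.

For least squares, the bound reads $C\,bD^2\log^3(en)/(\eta n)$ in every dimension and every epoch. This includes overparameterized problems in which SGD has a continuum of stationary distributions. If the law of $\theta_k$ given $X_n$ converges weakly, then $\gen_k$ converges by bounded convergence, so the limiting law obeys the same bound.

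\subsection{Non-convex case: wide networks}

Consider a network of width $w$ with fixed initial weights $u_j$ and signs $s_j\in\{\pm1\}$,
\[
\phi(\theta,a)=\frac1{\sqrt w}\sum_{j=1}^ws_j\,\sigma(\langle u_j+\theta^{(j)},a\rangle),\qquad f(\theta,(a,y))=\tfrac12\big(\phi(\theta,a)-y\big)^2 ,
\]
where $\theta=(\theta^{(1)},\dots,\theta^{(w)})$ lies in the ball of radius $D$ and $\sigma\in C^2(\R)$.

\begin{corollary}\label{cor:net}
Suppose that $|\sigma'|,|\sigma''|\le1$, $\|a\|\le1$ and $|\phi(0,a)-y|\le B$. Let $G=B+D$ and $\varepsilon=G/\sqrt w+2D^2/w$. If $\eta\le\min\{1/(2+2\varepsilon),D/G\}$, then, for every window,
\[
\Gap(T,W)\le C\log^3(en)\Big(\frac b{\eta n}+\frac G{\sqrt w}+\frac{D^2}w\Big)D^2 .
\]
\end{corollary}

\begin{proof}
We have $\|\nabla\phi\|\le1$ and $\|\nabla^2\phi\|\le w^{-1/2}$, so $|\phi-y|\le G$ and $\|\nabla f\|\le G$. Write $\nabla\phi(\theta,a)=\psi+e$ with $\psi=\nabla\phi(0,a)$ and $\|e\|\le D/\sqrt w$. Then $\nabla^2f=(\psi+e)(\psi+e)^\top+(\phi-y)\nabla^2\phi$, and
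\[
\tfrac12\psi\psi^\top-ee^\top\preceq(\psi+e)(\psi+e)^\top\preceq2\psi\psi^\top+2ee^\top .
\]
Thus Assumption~\ref{ass:H} holds with $A=2\psi\psi^\top$, $\kappa=4$, $r=1$ and $L=2+2\varepsilon$, and Theorem~\ref{thm:ball} applies.
\end{proof}

For fixed $B$ and $D$, a width of order $(\eta n/b)^2$ gives the fast rate at all times. The stability analyses of \citet{RK} and \citet{LJY}, which treat such networks without projection, need a width that grows polynomially with the number of iterations.

\section{Lower Bounds}

\subsection{Optimality of the rate}

Linear losses satisfy Assumption~\ref{ass:H} with $A=0$, $\varepsilon=0$ and any $L>0$.

\begin{theorem}\label{thm:lower}
Let $\Theta$ be the ball of radius $D$, and let $\eta,G>0$ and $1\le b\le n$.
\begin{enumerate}
\item[(i)] In dimension one, there are a linear loss with $|\nabla f|\le G$ and a data distribution such that
\[
\liminf_{W\to\infty}\Gap(0,W)\ge\frac18\min\Big\{\frac{GD}{\sqrt n},\frac{bD^2}{\eta n}\Big\}.
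\]
\item[(ii)] If $n$ is odd, there are such a loss and two data sets differing in one point for which the laws $\nu_k,\hat\nu_k$ of the iterates satisfy $\sup_k\mathcal W_1(\nu_k,\hat\nu_k)\ge D$. Here $\mathcal W_1$ is the $1$-Wasserstein distance.
\item[(iii)] For every $\varepsilon>0$, there are a loss satisfying Assumption~\ref{ass:H} with $A=0$ and $L=2\varepsilon$, a data distribution and an initial point such that $\liminf_k\gen_k\ge\varepsilon D^2/6$.
\end{enumerate}
\end{theorem}

For linear models with $\|a\|\le1$ and a loss that is $G$-Lipschitz in the prediction, every algorithm with output in $\Theta$ has gap $O(GD/\sqrt n)$ \citep{BM}. So for these models, under the conditions of Theorem~\ref{thm:ball} with $\varepsilon=0$ and bounded $\kappa$, the worst-case time-uniform gap is
\[
\min\Big\{\frac{GD}{\sqrt n},\ \frac{bD^2}{\eta n}\Big\}
\]
up to logarithms. At a fixed step-size, it has order $1/n$ for $b=1$ and order $1/\sqrt n$ for $b=n$. Part (ii) shows that the fast rate holds on a class where time-uniform Wasserstein stability fails completely.

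\subsection{Convex case without comparable Hessians}

\begin{theorem}\label{thm:counter}
There is a universal constant $\alpha>0$ with the following property. Let $\Theta\subset\R^2$ be the disc of radius $5$, and let $\eta=b=1$. For every $n$, there are a loss with $0\preceq\nabla^2f\preceq\frac45I$ and $\|\nabla f\|\le5$ on $\Theta$, a data distribution and an initial point such that
\[
\Gap(0,W)\ge\frac{\alpha}{10\sqrt n}\qquad\text{for all }W\ge n/\alpha .
\]
\end{theorem}

In this example one coordinate remembers the last sample, and the drift uses that memory to undo the noise in the other coordinate. For $n\ge10$ the loss satisfies Assumption~\ref{ass:H} with $A=\frac45I$, $L=1$, $r=2$, $\kappa=n$ and $\varepsilon=1/n$. Hence some polynomial dependence on $\kappa$ is necessary in Theorem~\ref{thm:ball}.

\section{Conclusion}

We showed that, for losses with comparable Hessians, SGD has a generalization gap of order $b/(\eta n)$, up to logarithms, in every epoch. Neither strong convexity, injected noise nor ergodicity is needed, and the rate is optimal. It remains open whether the bound holds at every single iterate and for general convex constraint sets. It is also open whether the factor $e^D$ for logistic regression can be made polynomial.

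\appendix

\section*{Appendix}

Section~\ref{app:prelim} contains the concentration and coupling estimates. Section~\ref{app:free} proves the three steps and Theorem~\ref{thm:free}. Section~\ref{app:ball} proves Theorem~\ref{thm:ball}, and Section~\ref{app:lower} proves the lower bounds. Since the gradients grow at most linearly, our moment assumption puts every iterate in $L^4$, and all expectations below are finite.

\section{Preliminary Estimates}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:conc}}

\begin{proof}
We may assume $p:=|\mathcal I|\ge1$. Let $u=28\Lambda$ and $B=p\bar A+uLI$, and put $K_i=B^{-1/2}A(x_i)B^{-1/2}$. Then $0\preceq K_i\preceq I/u$, so $Y_i=K_i-\E K_i$ satisfies $\|Y_i\|\le1/u$ and
\[
\sum_{i\in\mathcal I}\E Y_i^2\preceq\frac1uB^{-1/2}(p\bar A)B^{-1/2}.
\]
The right-hand side has norm at most $1/u$ and trace at most $pr/u$. Raising its top eigenvalue to $1/u$ gives a matrix $U$ with $v=1/u$ and $\tr U/v\le1+pr\le2nr$. Apply Lemma~\ref{lem:tropp} to $(Y_i)$ and to $(-Y_i)$ with $t=1/2$. We obtain
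\[
\Prob\Big(\Big\|\sum_iY_i\Big\|\ge\tfrac12\Big)\le16nr\,e^{-3u/28}=16nr\,(enr)^{-3}\le n^{-2}.
\]
Outside this event, $\pm\sum_i(A(x_i)-\bar A)\preceq B/2$, which is the claim.
\end{proof}

We now use the setting of Section~\ref{sec:free}. Let $\hat A=\frac1n\sum_iA(x_i)$, and let $\mathcal E$ be the event of Lemma~\ref{lem:conc} for the full sample. Since $m\le N/2$, we have $L/n\le1/(\eta m)$ and $2\varepsilon\le1/(\eta m)$. Therefore
\begin{equation}\label{eq:compare}
Q\preceq2\hat A+\frac{29\Lambda}{\eta m}I\quad\text{on }\mathcal E,\qquad\qquad \hat A+2\varepsilon I\preceq ZQ\quad\text{always},
\end{equation}
where $Z=15$ on $\mathcal E$ and $Z=n$ otherwise. Outside $\mathcal E$ we used $LI\preceq nQ$. Note that $Z$ depends only on $X_n$ and that $\E Z^2\le226$.

\subsection{Coupling two runs}

\begin{lemma}\label{lem:couple}
Fix $X_n$. Let $(\vartheta_t)$ and $(\vartheta'_t)$ follow \eqref{eq:sgd} with the same minibatches, from two given points of $\Theta$. Put $\Delta_t=\vartheta_t-\vartheta_t'$. Then $\|\Delta_t\|\le2\|\Delta_0\|$ for $t\le m$. With expectations over the minibatches,
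\[
\sum_{t<m}\E\langle\Delta_t,\hat A\Delta_t\rangle\le\frac{3\kappa}\eta\|\Delta_0\|^2,\qquad
\sum_{t<m}\E\|\nabla\hat F(\vartheta_t)-\nabla\hat F(\vartheta'_t)\|_*^2\le\frac{6Z+2}\eta\|\Delta_0\|^2 .
\]
\end{lemma}

\begin{proof}
Define
\[
H_t=\varepsilon I+\frac1b\sum_{i\in\Omega_t}\int_0^1\nabla^2f(\vartheta'_t+u\Delta_t,x_i)\,du .
\]
Then $0\preceq H_t\preceq I/\eta$. Before projection, the two new points differ by $(I-\eta H_t)\Delta_t+\eta\varepsilon\Delta_t$. Since $(I-\eta H_t)^2\preceq I-\eta H_t\preceq I$, the squared norm of this vector is at most $(1+\eta\varepsilon)^2\|\Delta_t\|^2-\eta\langle\Delta_t,H_t\Delta_t\rangle$. The projection is non-expansive, so
\begin{equation}\label{eq:step}
\|\Delta_{t+1}\|^2\le(1+\eta\varepsilon)^2\|\Delta_t\|^2-\eta\langle\Delta_t,H_t\Delta_t\rangle .
\end{equation}
As $(1+\eta\varepsilon)^{2m}\le e$, the first claim follows.

Let $\hat H_t$ be the conditional mean of $H_t$ given the past. Divide \eqref{eq:step} by $(1+\eta\varepsilon)^{2t+2}$, sum over $t$ and take expectations. This gives
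\[
\sum_{t<m}\E\langle\Delta_t,\hat H_t\Delta_t\rangle\le\frac3\eta\|\Delta_0\|^2 .
\]
The second claim follows from $\hat A\preceq\kappa\hat H_t$.

For the third claim, note that $\nabla\hat F(\vartheta_t)-\nabla\hat F(\vartheta'_t)=\hat H_t\Delta_t-\varepsilon\Delta_t$. By \eqref{eq:compare} we have $0\preceq\hat H_t\preceq ZQ$, and hence $\hat H_tQ^{-1}\hat H_t\preceq Z\hat H_t$. We also have $\|z\|_*^2\le\eta m\|z\|^2$. Thus
\[
\|\hat H_t\Delta_t-\varepsilon\Delta_t\|_*^2\le2Z\langle\Delta_t,\hat H_t\Delta_t\rangle+8\varepsilon^2\eta m\|\Delta_0\|^2 .
\]
Summing over $t<m$ and using $\varepsilon\eta m\le1/2$ gives the claim.
\end{proof}

Applying the first claim to the original and restarted runs gives, for $s\le k\le s+\tau$,
\begin{equation}\label{eq:L4}
\big(\E\|\theta_k-\theta^s_k\|^4\big)^{1/2}\le4V,\qquad\big(\E\|\theta^s_k-c_k\|^4\big)^{1/2}\le9V .
\end{equation}

\section{Proofs for the Unconstrained Case}\label{app:free}

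\subsection{Proof of Lemma~\ref{lem:forget}}

\begin{proof}
Condition on $X_n$ and $\theta_s$, which are independent of the minibatches from time $s$ on. By \eqref{eq:compare} and Lemma~\ref{lem:couple}, the event $\mathcal E$ contributes at most $(6\kappa+116\Lambda)V/\eta$ to the sum. On its complement we use $\|Q\|\le L+\Lambda/(\eta m)$. By the Cauchy--Schwarz inequality and \eqref{eq:L4}, the complement contributes at most $(mL+\Lambda/\eta)\cdot4V/n\le8\Lambda V/\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
Write $\vartheta_t=\theta^s_{s+t}$, and let $\mathcal F_t$ be generated by $X_n$ and $\Omega_s,\dots,\Omega_{s+t-1}$. The noise terms $\xi_t=g_{s+t}(\vartheta_t)-\nabla\hat F(\vartheta_t)$ are martingale differences for this filtration.

\emph{Step 1: the accumulated drift fluctuates little.} Let $S=\sum_{t<\tau}\nabla\hat F(\vartheta_t)$. We claim that
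\begin{equation}\label{eq:drift}
\E\big\|S-\E[S\mid X_n]\big\|_*^2\le C\Lambda^2\frac{mV}\eta .
\end{equation}
Let $J=\lceil\log_2\tau\rceil\le2\Lambda$. For $t<\tau$ put $t_j=2^j\lfloor t/2^j\rfloor$, so that $t_0=t$ and $t_J=0$. Then
\[
\nabla\hat F(\vartheta_t)-\E[\nabla\hat F(\vartheta_t)\mid X_n]=\sum_{j<J}\Big(\E[\nabla\hat F(\vartheta_t)\mid\mathcal F_{t_j}]-\E[\nabla\hat F(\vartheta_t)\mid\mathcal F_{t_{j+1}}]\Big).
\]
The $j$-th term vanishes unless $t_j$ is an odd multiple of $2^j$, in which case $t_{j+1}=t_j-2^j$. Group the times $t$ according to the value $u=t_j$. By the Markov property,
\[
S-\E[S\mid X_n]=\sum_{j<J}\sum_uY_{j,u},\qquad Y_{j,u}=\Psi_{j,u}(\vartheta_u)-\E[\Psi_{j,u}(\vartheta_u)\mid\mathcal F_{u-2^j}].
\]
Here $u$ runs over the odd multiples of $2^j$ below $\tau$. The vector $\Psi_{j,u}(\theta)$ is the expected sum, given $X_n$, of $\nabla\hat F$ over the first $\min\{2^j,\tau-u\}$ points of a run started at $\theta$.

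By Lemma~\ref{lem:couple} and the Cauchy--Schwarz inequality,
\[
\|\Psi_{j,u}(\theta)-\Psi_{j,u}(\theta')\|_*^2\le2^j\,\frac{6Z+2}\eta\,\|\theta-\theta'\|^2 .
\]
The vector $\Psi_{j,u}(c_{s+u})$ is $\mathcal F_0$-measurable, and a conditional mean minimizes the mean square error. Hence, using \eqref{eq:L4} and $\E Z^2\le226$,
\[
\E\|Y_{j,u}\|_*^2\le\frac{2^j}\eta\,\E\big[(6Z+2)\|\vartheta_u-c_{s+u}\|^2\big]\le C\,\frac{2^jV}\eta .
\]
For fixed $j$, the $Y_{j,u}$ are martingale differences in $u$, and there are at most $\tau/2^j$ of them. So $\E\|\sum_uY_{j,u}\|_*^2\le CmV/\eta$. The triangle inequality over the $J$ levels gives \eqref{eq:drift}.

\emph{Step 2: the minibatch noise is small.} Write the recursion as $\vartheta_{t+1}=\vartheta_t-\eta\nabla\hat F(\vartheta_t)-\eta\xi_t-e_t$, where $e_t$ is the projection move and $\sum_{t<\tau}\|e_t\|=P_s$. Summing gives
\[
\sum_{t<\tau}\xi_t=\frac{c_s-c_{s+\tau}}\eta-\frac1\eta\Big(\vartheta_\tau-c_{s+\tau}+\sum_{t<\tau}e_t\Big)-S .
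\]
Subtract from each term its conditional mean given $X_n$. This leaves the left-hand side unchanged, removes the first term on the right, and does not increase any $L^2$ norm. Using $\|z\|_*^2\le\eta m\|z\|^2$, \eqref{eq:L4} and \eqref{eq:drift}, we obtain
\begin{equation}\label{eq:xi}
\sum_{t<\tau}\E\|\xi_t\|_*^2=\E\Big\|\sum_{t<\tau}\xi_t\Big\|_*^2\le C\frac m\eta\big(\Lambda^2V+P^2\big).
\end{equation}

\emph{Step 3: passing to fresh data.} The variance formula for sampling without replacement reads
\[
\E\big[\|\xi_t\|_*^2\mid\mathcal F_t\big]=\frac{n-b}{b(n-1)}\cdot\frac1{2n^2}\sum_{i,i'}\|\nabla f(\vartheta_t,x_i)-\nabla f(\vartheta_t,x_{i'})\|_*^2 .
\]
The restarted run has used at most $tb\le n/2$ data points. Given its minibatches and these points, $\vartheta_t$ is fixed and the other points are i.i.d. They form at least $\frac n2(\frac n2-1)\ge n^2/8$ ordered pairs of distinct indices, and each pair contributes $2\Noise(\vartheta_t)$ in expectation. Since $b\le n/2$, we get $\E\|\xi_t\|_*^2\ge\E\Noise(\vartheta_t)/(16b)$. Together with \eqref{eq:xi}, this proves the lemma.
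\end{proof}

\subsection{Proof of Lemma~\ref{lem:shell}}

\begin{proof}
Let $E_k=\E\sum_{i\in\mathcal I_k}h_i(\theta_k)$. If $k<m$, no point of $\mathcal I_k$ has been used, so $E_k=0$.

Let $k\ge m$, take any $s$ with $k-m<s\le k$, and put $\Delta=\theta_k-\theta^s_k$. The indices in $\mathcal I_k$ do not occur in $\Omega_s,\dots,\Omega_{k-1}$. So, given the minibatches, the points $(x_i)_{i\in\mathcal I_k}$ are i.i.d.\ and independent of $\theta^s_k$. Consequently
\begin{equation}\label{eq:fresh}
\E\sum_{i\in\mathcal I_k}h_i(\theta^s_k)=0,\qquad\E\Big\|\sum_{i\in\mathcal I_k}\nabla h_i(\theta^s_k)\Big\|_*^2\le p\,\E\Noise(\theta^s_k).
\end{equation}
We expand $\sum_{i\in\mathcal I_k}h_i$ around $\theta^s_k$. The absolute value of the linear term is at most
\[
\frac1{2p}\Big\|\sum_{i\in\mathcal I_k}\nabla h_i(\theta^s_k)\Big\|_*^2+\frac p2\|\Delta\|_Q^2 .
\]
For the remainder, Assumption~\ref{ass:H} gives $\pm\nabla^2h_i\preceq\bar A+A(x_i)+2\varepsilon I$ and $\|\nabla^2h_i\|\le L$ on $\Theta$. Apply Lemma~\ref{lem:conc} to $\mathcal I_k$, conditionally on the minibatches. With probability at least $1-n^{-2}$,
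\[
\pm\sum_{i\in\mathcal I_k}\nabla^2h_i\preceq\tfrac52p\bar A+(14\Lambda L+2\varepsilon p)I\preceq15\,p\,Q ,
\]
where we used $p\ge m$. On this event the remainder is at most $8p\|\Delta\|_Q^2$ in absolute value. On the complement it is at most $nL\|\Delta\|^2/2$. By \eqref{eq:L4} and the Cauchy--Schwarz inequality, the complement contributes at most $2LV\le2V/\eta$ in expectation. With \eqref{eq:fresh}, we conclude that
\[
|E_k|\le\tfrac12\E\Noise(\theta^s_k)+9p\,\E\|\theta_k-\theta^s_k\|_Q^2+2V/\eta .
\]

Average this inequality over the $m$ choices of $s$, and sum over $k$ in the window. At most $W+\min\{T,m\}\le2W$ values of $s$ occur. For each of them, $k$ lies in $[s,s+\tau_s)$. Lemmas~\ref{lem:forget} and~\ref{lem:noise} therefore give
\[
\sum_{k=T}^{T+W-1}|E_k|\le\frac{2W}m\cdot\frac C\eta\Big(mb\,(\Lambda^2V+P^2)+p(\kappa+\Lambda)V+mV\Big),
\]
which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

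\begin{proof}
Take $c_k=\E\theta_k$, and let $V$ be the maximum in the statement. We have $P=0$. Also $N\ge2$, because $b\le n/2$ and $2\varepsilon\le L$. Let $M$ be the largest power of two with $M\le N/2$.

Partition the indices according to whether $\age_k(i)$ lies in $[m,2m)$, for a power of two $m<M$, or in $[M,\infty]$. There are at most $2\Lambda$ classes. Apply Lemma~\ref{lem:shell} with $p=mb$ to the classes of the first kind. Apply it with $m=M$ and $p=n$ to the last class, for which $p/m\le4n/N$. We obtain
\[
n\,\Gap(T,W)\le\frac{CV}\eta\Big(\Lambda b(\kappa+\Lambda^2)+(\kappa+\Lambda)\frac nN\Big).
\]
Since $b\le n/N$, this gives $\Gap(T,W)\le C\Lambda(\kappa+\Lambda^2)V/(\eta N)$.
\end{proof}

\section{Proof for the Projected Case}\label{app:ball}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
We show that $\Gap(T,W)\le C\Lambda(\kappa+\Lambda^2)D^2/(\eta N)$. The function $F-\hat F$ is $2G$-Lipschitz and has mean zero at the origin, so $|\gen_k|\le2GD\le2D^2/\eta$. This settles the case $N<32\Lambda$. Otherwise, let $M_0$ be the largest power of two with $M_0\le N/(32\Lambda)$. We take $c_k=0$ and $V=D^2$.

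\emph{Step 1: projections merge the runs.} Let $y,y'\in\R^d$, with projections $z=\Pi y$ and $z'=\Pi y'$. Put $\gamma=\|y-z\|/D$, so that $y-z=\gamma z$. If $\gamma>0$, then $\|z\|=D\ge\|z'\|$, and hence $\langle z,z-z'\rangle\ge\frac12\|z-z'\|^2$. We also have $\langle y'-z',z'-z\rangle\ge0$. Therefore $\langle y-y',z-z'\rangle\ge(1+\gamma/2)\|z-z'\|^2$. In an SGD step we have $\gamma\le\eta G/D\le1$, so
\begin{equation}\label{eq:sphere}
\|z-z'\|\le e^{-\gamma/3}\|y-y'\| .
\end{equation}

For a run, let $\Gamma$ denote the sum of its values of $\gamma$. Call a block of $m$ consecutive minibatches \emph{merging} if some run that starts in $\Theta$ and uses these minibatches has $\Gamma>3\Lambda$. A gradient step is $(1+\eta\varepsilon)$-Lipschitz on $\Theta$, by the proof of Lemma~\ref{lem:couple}. Comparing with that run through \eqref{eq:sphere}, we see that any two runs end a merging block within distance
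\begin{equation}\label{eq:merge}
4D(1+\eta\varepsilon)^me^{-\Lambda}
\end{equation}
of each other. Let $\pi_m(X_n)$ be the probability, given $X_n$, that a block of length $m$ is merging. Put $\bar\pi_m=\E\pi_m(X_n)$.

\emph{Step 2: the merging probability is concentrated.} We claim that, for $m\le M_0$,
\begin{equation}\label{eq:hoeff}
\Prob\big(|\pi_m(X_n)-\bar\pi_m|>1/4\big)\le n^{-3}.
\end{equation}
We use the blocking argument of \citet[Section~5]{Hoe}. Let $q=\lfloor n/(mb)\rfloor\ge31\Lambda$, and fix $q$ disjoint index sets of size $mb$. Draw $q$ independent blocks of minibatches. The $j$-th block uses at most $mb$ indices. Relabel it by a permutation, chosen as a function of that block, that sends these indices into the $j$-th set. Finally, relabel all blocks by one common, independent, uniform permutation.

Let $\zeta_j$ indicate that the resulting $j$-th block is merging. Each resulting block has the original law and is independent of $X_n$, so $\pi_m(X_n)=\E[\frac1q\sum_j\zeta_j\mid X_n]$. The permuted data are i.i.d., and different blocks use disjoint parts of them. Hence the $\zeta_j$ are i.i.d.\ Bernoulli variables with mean $\bar\pi_m$. Jensen's inequality and Hoeffding's lemma give $\E e^{t(\pi_m(X_n)-\bar\pi_m)}\le e^{t^2/(8q)}$ for all real $t$. So the probability in \eqref{eq:hoeff} is at most $2e^{-q/8}\le n^{-3}$.

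\emph{Step 3: short scales have few projections.} Let $M\le M_0$ be the largest power of two with $\bar\pi_M\le1/2$. It exists because $\bar\pi_1=0$. Consider a restarted run of at most $M$ steps. Split it into stages, where a stage ends as soon as its own sum of the values $\gamma$ exceeds $3\Lambda$. Each stage contributes at most $3\Lambda+1$ to $\Gamma$. By the strong Markov property, given $X_n$ and the past, a new stage is completed with probability at most $\pi_M(X_n)$. Thus, for every integer $j\ge1$,
\[
\Prob\big(\Gamma>j(3\Lambda+1)\mid X_n\big)\le\pi_M(X_n)^j .
\]
By \eqref{eq:hoeff}, we have $\pi_M(X_n)\le3/4$ outside an event of probability at most $n^{-3}$, and we always have $\Gamma\le n$. Hence $\E\Gamma^2\le C\Lambda^2$. Since $P_s=D\Gamma$, this gives $P^2\le C\Lambda^2D^2$ at every scale $m\le M$.

For such $m$, the bound of Lemma~\ref{lem:shell} becomes
\begin{equation}\label{eq:shellball}
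\frac{CD^2}\eta\Big(b\Lambda^2+(\kappa+\Lambda)\frac pm\Big).
\end{equation}
As in the proof of Theorem~\ref{thm:free}, the indices of age less than $M$ then contribute at most $C\Lambda(\kappa+\Lambda^2)bD^2/\eta$ to $n\,\Gap(T,W)$.

\emph{Step 4: the older data points.} Suppose first that $M=M_0$. We apply \eqref{eq:shellball} to all remaining indices, with $m=M$ and $p=n$. Here $p/m\le64\Lambda n/N$, and the theorem follows because $b\le n/N$.

Suppose now that $M<M_0$. Then $2M\le M_0$ and $\bar\pi_{2M}>1/2$. Let $R=2M\lceil4\Lambda\rceil$, so that $R\le10\Lambda M\le N/2$. We apply \eqref{eq:shellball} to the indices with age in $[M,R]$, with $m=M$ and $p=Rb$. Here $p/m\le10\Lambda b$, so these indices contribute at most $C\Lambda(\kappa+\Lambda)bD^2/\eta$.

It remains to treat the indices of age greater than $R$. If $k\le R$, they have never been used and contribute zero. If $k>R$, then, given the minibatches, these data points are independent of $\theta^{k-R}_k$. Therefore
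\[
\Big|\E\sum_{i:\,\age_k(i)>R}h_i(\theta_k)\Big|\le2Gn\,\E\|\theta_k-\theta^{k-R}_k\| .
\]
The last $R$ steps consist of $\lceil4\Lambda\rceil$ blocks of length $2M$, which are independent given $X_n$. By \eqref{eq:hoeff}, the probability that none of them is merging is at most $n^{-3}+(3/4)^{4\Lambda}\le2/n$. If one of them is merging, then \eqref{eq:merge} and \eqref{eq:step} give
\[
\|\theta_k-\theta^{k-R}_k\|\le4D(1+\eta\varepsilon)^Re^{-\Lambda}\le4D/n .
\]
The distance never exceeds $2D$, so its expectation is at most $8D/n$. These indices thus contribute at most $16GD\le16D^2/\eta$. Adding the three contributions and using $b\le n/N$ proves the theorem.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

For uniform signs $x_i\in\{\pm1\}$, let $\bar x=\frac1n\sum_ix_i$. H\"older's inequality gives
\[
\E|\bar x|\ge(\E\bar x^2)^{3/2}(\E\bar x^4)^{-1/2}\ge(3n)^{-1/2}.
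\]

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $x$ be a uniform sign, and let $f(\theta,x)=-\beta x\theta$ on $[-D,D]$, with $0<\beta\le G$. Then $\gen_k=\beta\,\E[\bar x\theta_k]$. Let $\tilde x_k$ be the mean of the $k$-th minibatch, and put $\theta^*=D\sgn\bar x$. We have
\[
(\theta_{k+1}-\theta^*)^2\le(\theta_k-\theta^*)^2+2\eta\beta\tilde x_k(\theta_k-\theta^*)+\eta^2\beta^2\tilde x_k^2 .
\]
Taking expectations given $X_n$ and summing yields
\begin{equation}\label{eq:regret}
\frac1W\sum_{k<W}\beta\bar x\,\E[\theta_k\mid X_n]\ge\beta D|\bar x|-\frac{\eta\beta^2}2\E[\tilde x_0^2\mid X_n]-\frac{2D^2}{\eta W}.
\end{equation}

(i) Choose $\beta=\min\{G,bD/(2\eta\sqrt n)\}$. Since $\E\tilde x_0^2=1/b$ and $\E|\bar x|\ge1/(2\sqrt n)$, taking expectations in \eqref{eq:regret} gives $\liminf_W\Gap(0,W)\ge\beta D/(4\sqrt n)$. This implies the claim.

(ii) Choose $\beta=\min\{G,D/(2\eta n)\}$, and take two neighboring data sets with $\bar x=1/n$ and $\bar x=-1/n$. By \eqref{eq:regret} and $\tilde x_0^2\le1$, the time averages of the mean iterate are asymptotically at least $3D/4$ for the first and at most $-3D/4$ for the second. The distance $\mathcal W_1$ dominates the difference of the means.

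(iii) We adapt the construction of \citet{SSSS}. Let $d=2^{n+1}$, let $x$ be uniform on $\{0,1\}^d$, and let $f(\theta,x)=-\frac\varepsilon2\sum_jx(j)\theta(j)^2$. Choose $\theta_0$ with no zero coordinate. Let $\mathcal J$ be the set of coordinates in which all $n$ data points equal $1$. Then $\Prob(\mathcal J=\emptyset)=(1-2^{-n})^d\le e^{-2}$.

A gradient step multiplies coordinate $j$ by $1+\eta\varepsilon\tilde x_k(j)$, and the projection rescales all coordinates equally. For $j\in\mathcal J$, the factor is always $1+\eta\varepsilon$. For $j\notin\mathcal J$, it is almost surely at most $1+\eta\varepsilon(1-1/b)$ infinitely often. So if $\mathcal J\ne\emptyset$, then $\|\theta_k\|\to D$ and the coordinates outside $\mathcal J$ tend to zero. In this case
\[
(F-\hat F)(\theta_k)=\frac\varepsilon2\sum_j\Big(\bar x(j)-\frac12\Big)\theta_k(j)^2\longrightarrow\frac{\varepsilon D^2}4 .
\]
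This quantity is always at least $-\varepsilon D^2/4$. Fatou's lemma gives $\liminf_k\gen_k\ge(1-2e^{-2})\varepsilon D^2/4\ge\varepsilon D^2/6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

\begin{proof}
Fix a smooth function $\psi$ with $\psi(u)=\sgn u$ for $|u|\ge1/2$. Fix a smooth even convex function $\chi$ with $\chi=0$ on $[-1,1]$ and $\chi'=1$ on $[2,\infty)$. Let $0<\alpha\le1/50$ and $\delta=\alpha/\sqrt n$. For $\theta=(u,v)$ and a uniform sign $x$, define
\[
f(\theta,x)=\tfrac38u^2-xu+\alpha\big[v\psi(u)-xv+v^2\psi'(u)^2\big]+\delta\big[\chi(v)-xv\big].
\]
Uniformly on $\Theta$, we have
\[
f_{uu}=\tfrac34+O(\alpha),\qquad f_{uv}=\alpha\psi'(u)\big(1+4v\psi''(u)\big),\qquad f_{vv}=2\alpha\psi'(u)^2+\delta\chi''(v).
\]
Thus $f_{uv}^2\le C\alpha^2\psi'(u)^2\le f_{uu}f_{vv}$ when $\alpha$ is small. Also $\|\nabla f\|\le\frac{19}4+O(\alpha)$. So for a small universal $\alpha$, we have $0\preceq\nabla^2f\preceq\frac45I$ and $\|\nabla f\|\le5$ on $\Theta$.

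Start from $\theta_0=(1,\alpha)$. Let $\tilde x_k$ be the sample used at step $k$, and put $z_k=v_k-\alpha\sgn u_k$, so that $z_0=0$. We claim that for all $k$ the projection is inactive, $\frac23\le|u_k|\le\frac43$, $|z_k|\le2+3\alpha$, and
\begin{equation}\label{eq:hidden}
u_{k+1}=\tfrac14u_k+\tilde x_k,\qquad\sgn u_{k+1}=\tilde x_k,\qquad z_{k+1}=z_k-\delta\big(\chi'(v_k)-\tilde x_k\big).
\end{equation}
Suppose that the bounds hold at time $k$. Then $\psi$ is constant near $u_k$, so the gradient step gives the first two identities and
\[
v_{k+1}=v_k-\alpha(\sgn u_k-\tilde x_k)-\delta\big(\chi'(v_k)-\tilde x_k\big).
\]
This is the third identity. The variable $z$ moves by at most $2\delta\le2\alpha$, and it cannot move outward when $|z_k|\ge2+\alpha$. Hence the bounds persist and the new point lies in $\Theta$. This proves the claim by induction.

Next, $F-\hat F=\bar x\,(u+(\alpha+\delta)v)$. By \eqref{eq:hidden} and $\E\bar x=0$, both $\E[\bar xu_k]$ and $\E[\bar x\sgn u_k]$ are non-negative. Therefore $\gen_k\ge(\alpha+\delta)\E[\bar xz_k]$.

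Put $z^*=\frac12\sgn\bar x$. If $\chi'(v_k)\ne0$, then $|v_k|>1$, and $z_k-z^*$ has the sign of $v_k$. So $\chi'(v_k)(z_k-z^*)\ge0$, and \eqref{eq:hidden} gives
\[
(z_{k+1}-z^*)^2\le(z_k-z^*)^2+2\delta\tilde x_k(z_k-z^*)+4\delta^2 .
\]
Taking expectations and summing, we obtain, for $W\ge n/\alpha$,
\[
\frac1W\sum_{k<W}\E[\bar xz_k]\ge\frac{\E|\bar x|}2-2\delta-\frac1{8\delta W}\ge\frac1{\sqrt n}\Big(\frac1{2\sqrt3}-\frac1{25}-\frac18\Big)\ge\frac1{10\sqrt n}.
\]
It follows that $\Gap(0,W)\ge\alpha/(10\sqrt n)$.
\end{proof}

\end{document}
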